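\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Only the Last Replica Counts:\\
Optimal LOCC Estimation of Fixed-Order Moments of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint measurements on $t$ replicas of a $d$-dimensional state estimate
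$\tr(\rho^t)$ at a cost independent of $d$. Ye, Liu and Deng proved that
$\Omega(\sqrt d)$ copies are needed with $t-1$ replicas. For adaptive single-copy
measurements, Liu proved that the optimal exponent of $d$ even tends to $1$ as $t$ grows.
We show that this second loss can be avoided without any operation that couples
two copies. It suffices to store the copies separately and measure them gradually,
using local operations and classical communication (LOCC).
Our protocol estimates $\tr(\rho_1O_1\cdots\rho_tO_t)$ within error $\eps$, for
unknown states $\rho_s$ and known operators $O_s$ of norm at most one, from
$2^{\cO(t)}(\sqrt d/\eps+1/\eps^2)$ copies.
For fixed $t$ and small $\eps$ we prove a matching lower bound, which holds even
if each laboratory has $t-1$ replicas. The LOCC sample complexity of $\tr(\rho^t)$
is therefore $\Theta_t(\sqrt d/\eps+1/\eps^2)$ for every replica number $k<t$, and
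$\Theta_t(1/\eps^2)$ for $k\ge t$. For large fixed $t$ and small constant error,
revisiting individual copies gives an almost quadratic saving over all adaptive
single-copy protocols. The main tool is a peeling principle, which locates the
cycles of a random graph held in superposition without measuring their direction.
\end{abstract}

\tableofcontents

\section{Introduction}

Many quantities that one wants to learn about a quantum system are polynomials in its
state. The moments $\tr(\rho^t)$ determine the spectrum and the R\'enyi entropies. The
weighted moments $\tr(\rho^tO)$ underlie error mitigation by virtual
distillation~\cite{Hug21,Koc21}. The multivariate traces $\tr(\rho_1\cdots\rho_t)$
describe how several states are positioned relative to each other~\cite{QKW24}.
A generalized swap test on $t$ replicas measures each of them directly~\cite{Eke02}.

Ye, Liu and Deng~\cite{YLD25} showed that none of these replicas can be spared. For
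fixed $t$ and small constant error, measurements on $t-1$ replicas at a time need
$\Omega(\sqrt d)$ copies of a $d$-dimensional state. They matched this bound, up to
logarithmic factors, using $\lceil t/2\rceil$ replicas. With a single replica the
known picture is worse. Liu~\cite{Liu26} proved that the optimal cost of adaptive
single-copy measurements is
\begin{equation}\label{eq:liu}
 \Theta\big(d^{\,h/(h+1)}\big),\qquad h=\lceil\log_2t\rceil .
\end{equation}
This is $d^{2/3}$ for the third moment and approaches $d$ for high moments. It is
tempting to conclude that joint operations are needed to bring the cost down to
$\sqrt d$, and that higher moments need more of them.

The two lower bounds, however, concern different models. The bound~\eqref{eq:liu}
assumes that each copy is measured once and then discarded. The proof
in~\cite{YLD25} uses only that every POVM element is a tensor product. It therefore
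also covers separate laboratories that keep their copies, measure them partially,
exchange the outcomes, and measure again. This is the standard model of local operations
and classical communication (LOCC), and it expresses the absence of joint operations
without also forbidding storage. The basic question about the value of replicas is thus
\begin{center}
\emph{How many copies does $\tr(\rho^tO)$ require if the only restriction is\\
that quantum operations stay within groups of $k$ replicas?}
\end{center}

We answer it for every $k$, for fixed $t$, small error and observables of large trace
norm. The answer is a step function. With one replica per laboratory, every fixed
moment is as cheap as the purity, up to a constant factor. Additional replicas
save at most a constant factor until the $t$-th one arrives.

\subsection{Our results}

In a \emph{$k$-replica LOCC protocol}, each laboratory holds at most $k$ copies, and
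the laboratories interact only by broadcasting classical outcomes. The protocol is
\emph{single-pass} if every laboratory acts only once. Single-pass protocols are the
usual adaptive protocols of~\cite{CCHL21,YLD25,Liu26}. Section~\ref{sec:model} gives
the definitions. All estimates have additive error and succeed with probability at
least $0.9$.

\paragraph{Upper bounds without joint operations.}
Our main result is the following protocol.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $t\ge2$, $d\ge1$ and
$\eps\in(0,1)$, and let $O_1,\dots,O_t$ be known operators on $\C^d$ with
$\norm{O_s}_\infty\le1$. A $1$-replica LOCC protocol estimates
\[
 \tau=\tr(\rho_1O_1\rho_2O_2\cdots\rho_tO_t)
\]
within error $\eps$, for arbitrary unknown states $\rho_1,\dots,\rho_t$ on $\C^d$,
using at most
\[
 C^t\Big(\frac{\sqrt d}{\eps}+\frac1{\eps^2}\Big)\ \text{copies}
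 \qquad\text{and}\qquad C\big(t+\log(d/\eps)\big)\ \text{rounds}.
\]
If $t$, $\eps$ and $\delta>0$ are fixed, then $\cO(d^{1/2+\delta})$ copies and a number
of rounds independent of $d$ also suffice.
\end{theorem}

The states may be equal or different, and may have any rank. The laboratories share
no entanglement, and given the transcript their joint state is a product state at all
times. They do have to keep their copies coherent between rounds, which is why the theorem
is consistent with~\eqref{eq:liu}. Comparing the two gives a separation. For $t=3$ it is
$d^{1/2}$ against $d^{2/3}$, and for large $t$ it is almost quadratic.

\begin{corollary}[Advantage from revisiting copies]\label{cor:separation}
For every $\delta>0$ there are constants $t$ and $\eps>0$ such that a constant-round
$1$-replica LOCC protocol estimates $\tr(\rho^t)$ within error $\eps$ from
$\cO(d^{1/2+\delta})$ copies, while every single-pass $1$-replica protocol needs
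$\Omega(d^{1-\delta})$ copies.
\end{corollary}

Thus a tight lower bound for adaptive single-copy measurements can fail by a polynomial
factor for measurements that are just as unentangled.

\paragraph{Matching lower bounds.}
For fixed $t$, the lower bound of~\cite{YLD25} is $\Omega(\sqrt d/\eps^{1/t})$, and
improving its error dependence is the first open problem of that paper. We obtain the
optimal dependence for LOCC protocols.

\begin{theorem}\label{thm:lower}
For every $t\ge2$ there is $c_t>0$ such that the following holds for $d\ge2$,
$0<\eps\le c_t$ and $k<t$. Every $k$-replica LOCC protocol that estimates
$\tr(\rho^t)$ within error $\eps$ uses at least $c_t(\sqrt d/\eps+1/\eps^2)$ copies.
This remains true if $\rho$ has rank at most $t$, and if the protocol is replaced by
any POVM whose elements are tensor products across the laboratories.
\end{theorem}

The two theorems determine the whole trade-off between replicas and samples. As
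in~\cite{YLD25}, we consider observables of large trace norm, such as the identity and
the Pauli strings.

\begin{corollary}[Only the last replica counts]\label{cor:tradeoff}
Fix $t\ge2$ and $\gamma\in(0,1]$. Let $d\ge16/\gamma$, and let $O$ be Hermitian with
$\norm O_\infty\le1$ and $\norm O_1\ge\gamma d$. For all $\eps$ below a constant, the
$k$-replica LOCC sample complexity of estimating $\tr(\rho^tO)$ within error $\eps$ is
\[
 \Theta\Big(\frac{\sqrt d}{\eps}+\frac1{\eps^2}\Big)\quad\text{if }1\le k<t,
 \qquad\qquad
 \Theta\Big(\frac1{\eps^2}\Big)\quad\text{if }k\ge t .
\]
All constants depend only on $t$ and $\gamma$.
\end{corollary}

\paragraph{A dichotomy for spectral properties.}
The same step appears for every spectral quantity that is continuous uniformly in the
dimension. Let $\nabla$ be the set of sequences $p_1\ge p_2\ge\dots\ge0$ with
$\sum_ip_i\le1$, equipped with the supremum norm. Put $\mu_j(p)=\sum_ip_i^j$. For a
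function $f$ on $\nabla$, let $f(\rho)$ be its value on the spectrum of $\rho$, padded
with zeros.

\begin{theorem}\label{thm:dichotomy}
Fix $k\ge1$ and a continuous function $f:\nabla\to\mathbb R$. Consider the $k$-replica
LOCC sample complexity of estimating $f(\rho)$ within a fixed error $\eps>0$, as
$d\to\infty$.
\begin{enumerate}
\item[(a)] If $f(p)$ is determined by $\mu_2(p),\dots,\mu_k(p)$, the complexity is
$\cO(1)$. For $k=1$ the condition means that $f$ is constant.
\item[(b)] Otherwise the complexity is $\Theta(\sqrt d)$ for all sufficiently small
$\eps$, and one replica per laboratory attains it.
\end{enumerate}
\end{theorem}

For example, the largest eigenvalue can be estimated to any fixed accuracy from
$\cO(\sqrt d)$ copies without joint operations. The same number of copies distinguishes
any two fixed spectra, which matches the spectrum testing lower bound of~\cite{YLD25}
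whenever their first $k$ moments agree.

\subsection{Overview of techniques}

\paragraph{Basis vectors as edges.}
Identify the vectors of a random basis with the edges of a dense graph. The graph then
has only about $\sqrt d$ vertices. Each copy measures one endpoint of its edge, which we
call its \emph{label}. The other endpoint, its \emph{pointer}, stays in superposition.
With about $\sqrt d$ copies, a constant fraction of the vertices occur as labels. The
pointers then form a superposition of random maps, and such a map has a cycle of length
$t$ with probability independent of $d$. The two directions of a cycle use the same $t$
edges, shifted by one place among the copies. Their interference therefore measures a
product $\bra{e_t}\rho\ket{e_1}\bra{e_1}\rho\ket{e_2}\cdots\bra{e_{t-1}}\rho\ket{e_t}$,
whose average is proportional to $\tr(\rho^t)$.

\paragraph{The peeling principle.}
We must find the few copies that lie on a cycle, but reading the pointers would reveal
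its direction. So each copy answers only one question: does my pointer lead to the
label of a copy that is still live? Those that answer no are removed, and the question
is repeated. Copies on a cycle answer yes every time, in either direction, so the
interference is preserved exactly. When the density of labels is a small constant, the
process ends after logarithmically many rounds with $\cO(1)$ survivors on average.
Local measurements on the survivors then read out the interference with variance
independent of $d$. Splitting the graph into about $1/\eps^2$ disjoint blocks gives the
error dependence.

\paragraph{Lower bounds from a movable phase.}
Our hard state is a mixture of $t$ pure states that overlap in a ring. Its $t$-th
moment depends on the phase accumulated around the ring. A laboratory with fewer than
$t$ copies misses one of the pure states, so its ring is broken, and for that laboratory
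a change of the phase is a known local rotation. It remains to show that product
measurements barely notice these rotations. After a partial transposition, the generator
of each rotation agrees, up to an error $\cO(N/\sqrt d)$ for $N$ copies, with a
combination of Casimir operators that commutes with the state.

\subsection{Future directions}

\paragraph{Number of rounds.}
We reach $\cO(\sqrt d)$ copies with $\cO(\log d)$ rounds and $\cO(d^{1/2+\delta})$ copies
with constantly many. We prove no lower bound on the number of rounds. What is the best
exponent when each copy may be visited $R$ times?

\paragraph{Efficiency.}
We count copies and rounds only. The protocol uses Haar-random bases, and its constants
are large and unoptimized. A version with small circuits and tolerance to storage noise
would be of interest.

\paragraph{Other invariants.}
Peeling is suited to contractions along a cycle. We do not know the LOCC complexity of
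general local-unitary invariants of multipartite states, whose contraction graphs have
higher degree.

\section{Related works}

\paragraph{Moments from restricted measurements.}
Single-pass $1$-replica purity estimation needs $\Theta(\sqrt d)$ copies at constant
error~\cite{CCHL21}; see~\cite{GHYZ24,LW26} for additive and relative precision. For
$\tr(\rho^t)$ the nonadaptive cost is $\Theta(d^{1-1/t})$~\cite{LCQ26,Liu26} and the
adaptive cost is~\eqref{eq:liu}. Liu's protocol is the closest one to ours. It filters
fresh copies onto a subspace determined by earlier outcomes. In our protocol the copies
filter one another, repeatedly. We know of no earlier protocol that reaches $\sqrt d$
for some $t\ge3$ without joint operations. The protocol of~\cite{YLD25} uses
$\lceil t/2\rceil$ replicas, and the two-party protocol of~\cite[Corollary~3]{Liu26}
uses joint measurements within a party.

\paragraph{Distributed estimation and lower bounds.}
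Anshu, Landau and Liu~\cite{ALL22} showed that two parties need
$\Theta(\sqrt d/\eps+1/\eps^2)$ copies to estimate $\tr(\rho\sigma)$ by LOCC, and that
interaction does not help for this task. Theorem~\ref{thm:upper} attains their rate for
every fixed $t$, and for $t\ge3$ interaction is needed to do so. The case $k=1$ of
Theorem~\ref{thm:lower} for LOCC can also be obtained from their bound by mixing the two
parties' states, so the main content of that theorem is the range $2\le k<t$. The
spectra of our hard states form the trigonometric family used in~\cite{Liu26}, whose
endpoints are the Chebyshev spectra of~\cite{YLD25}. Partial transposition is an
established tool for bounds of this type~\cite{Har24}. The intuition for
Lemma~\ref{lem:phase} comes from Tsang's analysis of interferometry with weak thermal
light~\cite{Tsa11}.

\paragraph{Interaction.}
The dependence of LOCC on the number of rounds is a classical subject;
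see~\cite{CLMOW14}. A distinction like ours, between visiting each sample once and
revisiting it, arises in local differential privacy~\cite{JMNR19}. Iterated removal is a
standard device for sparse random graphs~\cite{KS81}, and the cycle structure of random
maps is well understood~\cite{FO90}. Our use of it rests on the fact that the removal
history does not depend on the direction of any cycle.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, and $\norm\cdot_1$ and $\norm\cdot_\infty$ for the trace
and operator norms. An index $s\in[t]$ is read modulo $t$. For a POVM $M$, let
$d_M(\sigma,\sigma')$ be the total variation distance between its outcome distributions
on $\sigma$ and $\sigma'$. It is at most $\frac12\norm{\sigma-\sigma'}_1$.

\subsection{$k$-replica LOCC protocols}\label{sec:model}

\begin{definition}
A \emph{$k$-replica LOCC protocol} first draws shared randomness and distributes copies
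of the unknown states among laboratories, at most $k$ to each. It then runs for finitely
many rounds. In a round, each laboratory may apply a quantum instrument to its own copies
and ancillas, and it broadcasts the outcome. The instrument may depend on the shared
randomness and on the outcomes of all earlier rounds. The output is a function of the
randomness and the transcript. The sample complexity is the largest possible number of
distributed copies. The protocol is \emph{single-pass} if no laboratory acts in more
than one round.
\end{definition}

Once the randomness is fixed, the POVM element of a transcript is a tensor product of
positive operators, one for each laboratory. We call a POVM of this form a
\emph{product POVM}.

\subsection{Haar measure}

If $e$ is a uniformly random unit vector in $\C^D$, then
\begin{equation}\label{eq:haar}
 \E\,\kb ee^{\otimes j}=\binom{D+j-1}{j}^{-1}\Pi_{\rm sym}\le \frac{j!}{D^j}\,I ,
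\end{equation}
where $\Pi_{\rm sym}$ projects onto the symmetric subspace. Let $\Pi$ and $\Pi'$ project
onto two different vectors of a Haar-random orthonormal basis. Since
$\E[\Pi'\mid\Pi]=(I-\Pi)/(D-1)$, we have
\begin{equation}\label{eq:haar2}
 D^2\,\E[\Pi\otimes\Pi]=\frac{D(I+\SWAP)}{D+1},\qquad
 D^2\,\E[\Pi\otimes\Pi']=\frac{D(DI-\SWAP)}{D^2-1}.
\end{equation}
For $D\ge2$ both operators have norm at most $2$. The second has eigenvalues
$D/(D\pm1)$, so it is within $2/D$ of the identity.

\subsection{Known results}

Theorems~\ref{thm:upper} and~\ref{thm:lower} do not depend on the following facts. They
are used only for the consequences.

\begin{fact}[{\cite{Eke02}; see \cite[Section~3.4]{YLD25}}]\label{fact:swap}
For Hermitian $O$ with $\norm O_\infty\le1$, measurements on $t$ replicas estimate
$\tr(\rho^tO)$ within error $\eps$ from $\cO(t/\eps^2)$ copies.
\end{fact}

\begin{fact}[{\cite[Theorem~1]{Liu26}}]\label{fact:liu}
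Fix $t\ge2$ and a sufficiently small $\eps>0$. The sample complexity of estimating
$\tr(\rho^t)$ within error $\eps$, with success probability $2/3$, by single-pass
$1$-replica protocols is given by~\eqref{eq:liu}.
\end{fact}

\begin{fact}[{\cite[Section~5.1]{YLD25}}]\label{fact:yld}
Let $\rho=p_0I/d+\sum_{i=1}^np_i\kb{\psi_i}{\psi_i}$, where $(p_0,\dots,p_n)$ is a
probability vector and the $\psi_i$ are independent Haar-random unit vectors in $\C^d$.
Every product POVM $M$ on $T$ laboratories with $k$ copies each satisfies
\[
 d_M\Big(\E[\rho^{\otimes kT}],\ \E[\rho^{\otimes k}]^{\otimes T}\Big)
 \le\frac{(kT)^2+kT}{d}.
\]
\end{fact}

\section{The peeling principle}\label{sec:peeling}

Consider finitely many laboratories and a set of \emph{vertices}. Each laboratory has a
publicly known vertex, its \emph{label}. Different laboratories may have the same label.
Each laboratory also holds a quantum register with a distinguished orthonormal basis.
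The basis elements are called \emph{pointers}, and each pointer has a vertex as its
\emph{target}.

\begin{definition}[Peeling]
Let $L_0$ be the set of all laboratories. In round $j\ge1$, each laboratory in $L_{j-1}$
performs the two-outcome projective measurement that tests for the subspace
\[
 \operatorname{span}\{\ket z:\ \text{the target of $z$ is the label of a laboratory in }L_{j-1}\}.
\]
Let $L_j\subseteq L_{j-1}$ consist of those that pass; the others are \emph{removed}.
The process stops at the first $j$ with $L_j=L_{j-1}$. The members of this last set are
the \emph{survivors}, and $h=(L_0,\dots,L_j)$ is the \emph{history}.
\end{definition}

Peeling is an LOCC procedure, and all its projectors are diagonal in the pointer bases.
A \emph{configuration}, meaning a choice of one pointer for each laboratory, therefore
produces a definite history. The Kraus operator of a history $h$ is the projector $P_h$
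onto the span of the configurations that produce $h$.

A \emph{cycle} consists of distinct laboratories $a_1,\dots,a_t$ and pointers $z_s^+$
and $z_s^-$ of $a_s$ whose targets are the labels of $a_{s+1}$ and $a_{s-1}$,
respectively. Its \emph{reversal operator} is
\[
 X=\bigotimes_{s=1}^t\kb{z_s^+}{z_s^-}_{a_s},
\]
extended by the identity on the other laboratories.

\begin{theorem}[Peeling principle]\label{thm:peeling}
For every cycle and every state $\sigma$ of the registers,
\[
 \sum_{h:\ a_1,\dots,a_t\text{ survive in }h}\tr(X\,P_h\sigma P_h)=\tr(X\sigma).
\]
\end{theorem}

\begin{proof}
Fix pointers $w$ for the laboratories outside the cycle. We claim that the
configurations $(z^+,w)$ and $(z^-,w)$ produce the same sets $L_j$, and that each $L_j$
contains $a_1,\dots,a_t$. This holds for $j=0$. Suppose it holds for $j-1$. A laboratory
of $L_{j-1}$ outside the cycle has the same pointer and performs the same test in both
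configurations, so it gets the same result. The laboratory $a_s$ passes in both, because
$a_{s+1}$ and $a_{s-1}$ belong to $L_{j-1}$. This proves the claim.

Now $X=\sum_w\kb{z^+,w}{z^-,w}$. By the claim, for each $w$ the two vectors lie in the
range of one and the same $P_h$, and the cycle survives in that $h$. Hence $X$ equals
the sum of $P_hXP_h$ over the histories in which the cycle survives.
\end{proof}

\section{Upper bounds}

\subsection{The protocol}\label{sec:protocol}

The protocol has three parameters: a density $0<\beta\le2^{-8}$, a number of blocks
$B\ge2$, and a width $m\ge1$. We require $D:=Bm^2\ge2d$ and put
\[
 \lambda=\beta Bm=\beta D/m .
\]
Embed $\C^d$ in $\C^D$. Each contraction $O_s$ is the compression to $\C^d$ of a unitary
on $\C^D$. Replacing $O_s$ by this unitary leaves $\tau$ unchanged, because all the
states are supported on $\C^d$. From now on the $O_s$ are unitary.

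The vertices are the triples $(s,b,u)\in[t]\times[B]\times[m]$. We call $s$ the
\emph{layer} and $b$ the \emph{block}.

\begin{enumerate}
\item \textbf{Shared randomness.} Independently for each $s\in[t]$, draw a Haar-random
orthonormal basis $\{e^s_{b,u,v}\}$ of $\C^D$, indexed by $b\in[B]$ and $u,v\in[m]$. We
view $e^s_{b,u,v}$ as an edge between $(s,b,u)$ and $(s+1,b,v)$. Draw independent Poisson
variables $N_1,\dots,N_t$ of mean $\lambda$. Layer $s$ has $N_s$ laboratories, each with
one copy of $\rho_s$.

\item \textbf{Labels.} Each laboratory of layer $s$ applies the map
$V_s:\C^D\to\C^B\otimes\C^m\otimes\C^2\otimes\C^m$ defined by
\begin{equation}\label{eq:V}
 \bra{b,u,-,v}V_s=\tfrac1{\sqrt2}\bra{e^{s-1}_{b,v,u}},\qquad
 \bra{b,u,+,v}V_s=\tfrac1{\sqrt2}\bra{e^{s}_{b,u,v}}O_s^\dagger .
\end{equation}
It is an isometry, since $V_s^\dagger V_s=\frac12I+\frac12O_sO_s^\dagger=I$. The
laboratory measures $(b,u)$ and announces the label $(s,b,u)$. Its remaining register
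has the pointers $\ket{\pm,v}$, with targets $(s\pm1,b,v)$.

\item \textbf{Peeling.} The laboratories of each block run the peeling process. All
blocks do so in parallel.

\item \textbf{Readout.} Fix a block $b$, and let $K_s$ be its number of survivors in
layer $s$. If some $K_s$ is zero, set $Y_b=0$. Otherwise choose a survivor $a_s$ from
each layer, uniformly and independently, and let $(s,b,u_s)$ be its label. Put
\[
 X_s=\kb{+,u_{s+1}}{-,u_{s-1}} .
\]
Laboratory $a_s$ tosses a fair coin. On heads it measures $X_s+X_s^\dagger$ and lets
$\xi_s$ be the outcome. On tails it measures $(X_s-X_s^\dagger)/\ii$ and lets $\xi_s$ be
$\ii$ times the outcome. Set $Y_b=\prod_sK_s\xi_s$.

\item \textbf{Output.} Return
$\displaystyle\hat\tau=\Big(\frac2\beta\Big)^t\frac1B\sum_{b=1}^BY_b$.
\end{enumerate}

Both observables in Step~4 have eigenvalues in $\{-1,0,1\}$. Hence
\begin{equation}\label{eq:Ybound}
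 |Y_b|\le K_1\cdots K_t .
\end{equation}
The next lemma says that few laboratories survive and that peeling ends quickly. Its
first bound does not depend on $m$. We prove it in Section~\ref{sec:aux-survivors}.

\begin{lemma}\label{lem:survivors}
Let probabilities be taken over all randomness of the protocol, including the bases.
\begin{enumerate}
\item[(a)] In every block, $\E[(K_1\cdots K_t)^2]\le(1536\beta)^t$.
\item[(b)] The probability that some laboratory is removed in round $R$ of the peeling
process is at most $tBm(4\beta)^R$.
\end{enumerate}
\end{lemma}

\subsection{Mean and variance}

Put $A_s=\rho_sO_s$, so that $\norm{A_s}_1=1$. For $b\in[B]$ and $u\in[m]^t$, let
$\Pi_s$ be the projector onto $e^s_{b,u_s,u_{s+1}}$, and define
\[
 F_{b,u}=D^t\tr(A_1\Pi_1A_2\Pi_2\cdots A_t\Pi_t),\qquad
 F=\frac1{Bm^t}\sum_{b,u}F_{b,u}.
\]

\begin{lemma}\label{lem:mean}
We have $\E[\hat\tau\mid\text{bases}]=F$ and $\E F=\tau$.
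\end{lemma}

\begin{proof}
First condition on the bases, the numbers $N_s$ and all labels. Let $\sigma$ be the
resulting state of the pointer registers in block $b$. Every choice
$a=(a_1,\dots,a_t)$ of one laboratory per layer in this block is a cycle, with reversal
operator $X_a=\bigotimes_sX_s$.

The measurement in Step~4 is unbiased for $X_s$, since
$\frac12(X_s+X_s^\dagger)+\frac12(X_s-X_s^\dagger)=X_s$. Given the history and the chosen
tuple $a$, the mean of $\prod_s\xi_s$ is thus the expectation of $X_a$ in the current
state. Each tuple of survivors is chosen with probability $1/\prod_sK_s$. So the
conditional mean of $Y_b$ is
\[
 \sum_h\ \sum_{a\text{ surviving in }h}\tr(X_aP_h\sigma P_h)=\sum_a\tr(X_a\sigma),
\]
by Theorem~\ref{thm:peeling}.

Now average over the labels, and then over the $N_s$. The number of ways to choose one
laboratory per layer is $\prod_sN_s$, which has mean $\lambda^t$. By~\eqref{eq:V},
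\begin{align*}
 \E[Y_b\mid\text{bases}]
 &=\lambda^t\sum_{u\in[m]^t}\prod_{s=1}^t
   \bra{b,u_s,-,u_{s-1}}V_s\rho_sV_s^\dagger\ket{b,u_s,+,u_{s+1}}\\
 &=\Big(\frac\lambda2\Big)^t\sum_{u\in[m]^t}\prod_{s=1}^t
   \bra{e^{s-1}_{b,u_{s-1},u_s}}A_s\ket{e^s_{b,u_s,u_{s+1}}}
 =\Big(\frac\beta2\Big)^t\frac1{m^t}\sum_{u\in[m]^t}F_{b,u}.
\end{align*}
This proves the first identity. The second holds because $\Pi_1,\dots,\Pi_t$ are
independent and have mean $I/D$.
\end{proof}

\begin{lemma}\label{lem:variance}
We have $\E|\hat\tau-\tau|^2\le(2^{13}/\beta)^t/B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mean}, $\E|\hat\tau-\tau|^2=\E|\hat\tau-F|^2+\E|F-\tau|^2$.

Given the bases, the numbers of laboratories with the various labels are independent,
because the $N_s$ are Poisson. The pointer registers are in a product state whose factors
are determined by the labels, and Steps~3 and~4 act within blocks. Hence $Y_1,\dots,Y_B$
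are independent given the bases. By~\eqref{eq:Ybound} and Lemma~\ref{lem:survivors}(a),
\[
 \E|\hat\tau-F|^2\le\Big(\frac2\beta\Big)^{2t}\frac1{B^2}\sum_b\E|Y_b|^2
 \le\frac{(6144/\beta)^t}{B}.
\]

For the second term, take two indices $(b,u)$ and $(b',u')$, with projectors $\Pi_s$ and
$\Pi_s'$. Then
\[
 \overline{F_{b',u'}}=D^t\tr\big(A_1^\dagger\Pi'_t\,A_t^\dagger\Pi'_{t-1}\cdots A_2^\dagger\Pi'_1\big).
\]
The trace of a product equals the trace of the tensor product of its factors times a
cyclic shift. So there is a fixed permutation operator $\Sigma$ on $2t$ tensor factors
such that
\[
 \E\big[F_{b,u}\overline{F_{b',u'}}\big]=\Lambda(W_1,\dots,W_t)
 :=\tr\Big[\Sigma\bigotimes_{s=1}^t(A_s\otimes A_{s+1}^\dagger)W_s\Big],
 \qquad W_s=D^2\,\E[\Pi_s\otimes\Pi_s'].
\]
The form $\Lambda$ is multilinear. It satisfies $\Lambda(I,\dots,I)=|\tau|^2$ and, by
H\"older's inequality, $|\Lambda(W_1,\dots,W_t)|\le\prod_s\norm{W_s}_\infty$. We apply
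\eqref{eq:haar2} in two cases. If $b=b'$, then $|\Lambda|\le2^t$; this case accounts for
a fraction $1/B$ of the pairs. If $b\ne b'$, then $\norm{W_s-I}_\infty\le2/D$ for every
$s$. Replacing the $W_s$ by $I$ one at a time gives
$\big|\Lambda-|\tau|^2\big|\le t2^t/D$. Since $D\ge B$,
\[
 \E|F-\tau|^2=\E|F|^2-|\tau|^2\le\frac{(t+1)2^t}{B}\le\frac{4^t}{B}.
\]
The sum of the two bounds is at most $(2^{13}/\beta)^t/B$.
\end{proof}

\subsection{Choosing the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a given $\beta$, choose
\[
 B=\big\lceil20\,(2^{13}/\beta)^t/\eps^2\big\rceil,\qquad
 m=\big\lceil\sqrt{2d/B}\,\big\rceil .
\]
Then $D\ge2d$ and $Bm\le\sqrt{2dB}+B$. Let $R$ be the least integer with
$tBm(4\beta)^R\le0.01$. We abort, before distributing any copies, if $\sum_sN_s>tBm$. We
also abort if some laboratory is removed in peeling round $R$. The protocol then uses
at most $tBm$ copies and $R+2$ rounds.

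The first abort has probability at most $\beta<0.01$ by Markov's inequality. The second
has probability at most $0.01$ by Lemma~\ref{lem:survivors}(b). Without aborts,
$\Pr[|\hat\tau-\tau|>\eps]\le0.05$ by Lemma~\ref{lem:variance}. The protocol therefore
succeeds with probability at least $0.93$.

Taking $\beta=2^{-8}$ gives $B\le21\cdot2^{21t}/\eps^2$. Hence
$tBm\le C^t(\sqrt d/\eps+1/\eps^2)$ and $R+2\le C(t+\log(d/\eps))$ for an absolute
constant $C$.

For the last claim, fix $t$, $\eps$ and, without loss of generality, $\delta\le1/2$.
Take $\beta=2^{-8}d^{-\delta/t}$. Then $B=\cO(d^\delta)$ and $tBm=\cO(d^{1/2+\delta})$.
Since $(4\beta)^R=64^{-R}d^{-\delta R/t}$, we get $R\le t/\delta+\cO(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Take $t=2^h$ with $h\ge1$ and $1/(h+1)\le\delta$. Apply Theorem~\ref{thm:upper} and
Fact~\ref{fact:liu}.
\end{proof}

\section{Lower bounds}

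\subsection{Constructing hard instances}

Let $d\ge2t$ and $r=\lfloor d/t\rfloor\ge2$. Choose orthogonal coordinate subspaces
$H_1,\dots,H_t$ of $\C^d$ of dimension $r$, and independent Haar-random unit vectors
$\psi_j\in H_j$. For an angle $\theta$, define
\[
 \phi_1=\frac{\psi_t+e^{\ii\theta}\psi_1}{\sqrt2},\qquad
 \phi_s=\frac{\psi_{s-1}+\psi_s}{\sqrt2}\quad(2\le s\le t),\qquad
 \rho_\theta=\frac1t\sum_{s=1}^t\kb{\phi_s}{\phi_s}.
\]
On the span of the $\psi_j$ we have $\rho_\theta=(2I+Z+Z^{-1})/(2t)$, where
$Z=e^{\ii\theta}\kb{\psi_1}{\psi_t}+\sum_{s\ge2}\kb{\psi_s}{\psi_{s-1}}$. Since
$Z^t=e^{\ii\theta}I$ and $\tr Z^j=0$ for $0<|j|<t$,
\begin{equation}\label{eq:flux}
 \tr(\rho_\theta^t)=\frac{t}{(2t)^t}\left[\binom{2t}{t}+2\cos\theta\right]
\end{equation}
for every choice of the $\psi_j$.

The following lemma, proved in Section~\ref{sec:aux-phase}, limits the sensitivity to a
phase applied to some of the copies.

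\begin{lemma}\label{lem:phase}
Let $H=\operatorname{span}\{\ket1,\dots,\ket r\}\subseteq\C^d$ with $r\ge2$, and let
$\Pi_H$ be its projector. Let $v_1,\dots,v_N\in\C^d$ be unit vectors such that each
$\Pi_Hv_i$ is a multiple of $\ket1$. Put
\[
 \omega=\E_U\bigotimes_{i=1}^NU\kb{v_i}{v_i}U^\dagger,
\]
where $U$ is Haar-random on $H$ and is the identity on $H^\perp$. For $S\subseteq[N]$,
let $G=\sum_{i\in S}(\Pi_H)_i$. If every element of a POVM $M$ stays positive under
transposition of the qudits in $S$, then for all real $\eta$,
\[
 d_M\big(\omega,\ e^{\ii\eta G}\omega e^{-\ii\eta G}\big)\le\frac{|\eta|N}{2\sqrt{r-1}}.
\]
\end{lemma}

\begin{lemma}\label{lem:flux}
Suppose that $N$ copies are distributed among laboratories with fewer than $t$ copies
each. Every product POVM $M$ satisfies
\[
 d_M\Big(\E\,\rho_\theta^{\otimes N},\ \E\,\rho_{\theta+\eta}^{\otimes N}\Big)
 \le\binom t2\frac{|\eta|N}{2\sqrt{r-1}}.
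\]
\end{lemma}

\begin{proof}
Regard copy $i$ as the pure state $\phi_{s_i}$, with a uniformly random \emph{type}
$s_i\in[t]$. The distribution of the types does not depend on $\theta$. By convexity we
may fix them and compare the states
$\omega_\theta=\E\bigotimes_i\kb{\phi_{s_i}}{\phi_{s_i}}$. For each laboratory choose a
type that it does not hold. Let $S_s$ be the set of copies in the laboratories for which
the chosen type is $s$.

Consider the unitary $U_s=\exp(\ii\eta\sum_{1\le j<s}\Pi_{H_j})$. For every $s'\ne s$, it
maps $\phi_{s'}(\theta)$ to $\phi_{s'}(\theta+\eta)$ up to a global phase. For $s=1$ this
holds because $U_1=I$ and only $\phi_1$ depends on $\theta$. For $s\ge2$, the unitary
$U_s$ multiplies $\psi_1$ by $e^{\ii\eta}$ and fixes $\psi_t$, which settles $s'=1$. It
multiplies $\phi_{s'}$ by $e^{\ii\eta}$ if $2\le s'<s$, and it fixes $\phi_{s'}$ if
$s'>s$. Applying $U_s$ to all copies in $S_s$, for every $s$, therefore gives
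\[
 \omega_{\theta+\eta}=W\omega_\theta W^\dagger,\qquad
 W=\prod_{1\le j<s\le t}e^{\ii\eta G_{s,j}},\qquad
 G_{s,j}=\sum_{i\in S_s}(\Pi_{H_j})_i .
\]

Let $\Delta$ be the supremum of $d_M$ over product POVMs. It obeys the triangle
inequality, and it is unchanged if both arguments are conjugated by the same product of
single-qudit unitaries. Hence
\[
 \Delta(\omega_\theta,\omega_{\theta+\eta})\le\sum_{j<s}
 \Delta\big(\omega_\theta,\ e^{\ii\eta G_{s,j}}\omega_\theta e^{-\ii\eta G_{s,j}}\big).
\]
To bound one term, condition on all the vectors other than $\psi_j$. The state then has
the form required in Lemma~\ref{lem:phase}, with $H=H_j$. The set $S_s$ is a union of
laboratories, so transposing it keeps the elements of a product POVM positive.
Lemma~\ref{lem:phase} and convexity bound the term by $|\eta|N/(2\sqrt{r-1})$.
\end{proof}

\subsection{Applications in estimating moments}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
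The function $p^t+(1-p)^t$ has positive derivative at $p=3/4$. For small $\eps$, an
estimator thus distinguishes two states $\operatorname{diag}(p,1-p)$ whose parameters
are near $3/4$ and differ by $\cO_t(\eps)$. These states commute, so this is the problem
of distinguishing two coins, and it needs $\Omega_t(1/\eps^2)$ copies with any
measurement. This already proves the theorem when $d<2t$.

Let $d\ge2t$, and assume that $\eta:=(2t)^t\eps\le1$. By~\eqref{eq:flux}, the values of
$\tr(\rho_\theta^t)$ at $\theta=\pi/2\pm\eta$ differ by
$4t(2t)^{-t}\sin\eta\ge2t\eps>2\eps$. The two output distributions of an estimator are
therefore at total variation distance at least $0.8$. Apply Lemma~\ref{lem:flux} for
each value of the shared randomness, and use $r-1\ge d/(4t)$. The number $N$ of copies
satisfies
\[
 0.8\le\binom t2\frac{\eta N}{\sqrt{r-1}}
 \le\binom t2(2t)^t\sqrt{4t}\;\frac{\eps N}{\sqrt d}.
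\]
So $N=\Omega_t(\sqrt d/\eps)$. All states used in the proof have rank at most $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The upper bounds are Theorem~\ref{thm:upper} and Fact~\ref{fact:swap}. For the lower
bounds we restrict to a subspace on which $O$ has one sign, as in~\cite{YLD25}, and then
make $O$ scalar.

At least $\gamma d/2$ eigenvalues of $O$ have modulus at least $\gamma/2$. Put
$d'=\lfloor\gamma d/8\rfloor\ge2$. After possibly changing the sign of $O$, it has
eigenvalues $o_1\ge\dots\ge o_{2d'}\ge\gamma/2$. For each $i\le d'$, the span of
eigenvectors $i$ and $i+d'$ contains a unit vector on which $O$ has expectation
$o_{d'}$. The compression of $O$ to the span of these $d'$ vectors is $o_{d'}I$. States
supported on this span satisfy $\tr(\rho^tO)=o_{d'}\tr(\rho^t)$. Now apply
Theorem~\ref{thm:lower} in dimension $d'$ with error $2\eps/\gamma$. The
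$\Omega(1/\eps^2)$ bound in its proof holds for every $k$.
\end{proof}

\subsection{Applications in estimating spectral properties}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The set $\nabla$ is compact, since it is closed and $p_i\le1/i$. For $j\ge2$ we have
$|\mu_j(p)-\mu_j(q)|\le2j\norm{p-q}_\infty$, so $\mu_j$ is continuous. These functions
separate points: $p_1=\lim_j\mu_j(p)^{1/j}$, and the later entries are recovered in the
same way after subtraction. By the Stone--Weierstrass theorem, $f$ is uniformly within
$\eps/2$ of a polynomial in finitely many $\mu_j$ with $j\ge2$. Theorem~\ref{thm:upper}
estimates all of these to any fixed accuracy and confidence from $\cO(\sqrt d)$ copies.
This proves the upper bound in (b).

In case (a), write $f=g(\mu_2,\dots,\mu_k)$. A continuous surjection between compact
metric spaces is a quotient map, so $g$ is continuous on the image of $\nabla$.
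Approximate $g$ by a polynomial and apply Fact~\ref{fact:swap}.

In case (b) there are $p,q\in\nabla$ with $\mu_j(p)=\mu_j(q)$ for $2\le j\le k$ and
$f(p)\ne f(q)$. With independent Haar-random $\psi_i\in\C^d$, define the state
\[
 \rho_p=\frac Id+\sum_ip_i\Big(\kb{\psi_i}{\psi_i}-\frac Id\Big),
\]
and define $\rho_q$ likewise. The state $\rho_p$ is within $1/d+\sum_{i>n}p_i$ of
$\sum_{i\le n}p_i\kb{\psi_i}{\psi_i}$ in operator norm. For fixed $n$, the Gram matrix
of $\psi_1,\dots,\psi_n$ tends to the identity in probability as $d\to\infty$. Hence
$f(\rho_p)\to f(p)$ in probability, and similarly $f(\rho_q)\to f(q)$. If
$\eps<|f(p)-f(q)|/3$ and $d$ is large, an estimator therefore distinguishes the two
ensembles with constant advantage.

For Hermitian $A$, the mean of $\tr(A\rho_p)$ does not depend on $p$. For $j\ge2$, its
$j$-th cumulant is $\mu_j(p)$ times that of $\bra{\psi_1}A\ket{\psi_1}$. So
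$\tr(A\rho_p)$ and $\tr(A\rho_q)$ have the same $k$-th moment. The operators
$A^{\otimes k}$ span the permutation-invariant operators, and thus
$\E\rho_p^{\otimes k}=\E\rho_q^{\otimes k}$. A protocol with $N$ copies has at most $N$
nonempty laboratories, and we may give each of them exactly $k$ copies.
Fact~\ref{fact:yld} extends to infinitely many $\psi_i$ by continuity in trace norm. It
bounds the advantage by $2((kN)^2+kN)/d$, so $N=\Omega(\sqrt d)$.
\end{proof}

\section{Proofs of auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:survivors}}\label{sec:aux-survivors}

The peeling projectors are diagonal in the pointer bases. The history thus has the same
distribution as it would if all pointers were measured together with the labels. We
analyze this classical process.

Fix a block $b$. An \emph{arrow} is a tuple $y=(s,u,\pm,v)$. It starts at $(s,b,u)$ and
has target $(s\pm1,b,v)$. Let $n_y$ be the number of laboratories of layer $s$ with
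outcome $(b,u,\pm,v)$. Given the bases, the $n_y$ are independent Poisson variables.
By~\eqref{eq:V}, their means have the form $\frac\lambda2\bra{e_y}\sigma_y\ket{e_y}$,
where $e_y$ is a basis vector and $\sigma_y$ is one of the states $\rho_s$ and
$O_s^\dagger\rho_sO_s$. The vector $e^s_{b,u,v}$ belongs to exactly two arrows, namely
$(s,u,+,v)$ and $(s+1,v,-,u)$.

\paragraph{Probability of a fixed multiset.}
Let $\nu$ be a multiset of $K$ arrows of the block, with multiplicities $\nu_y$. We
claim that
\begin{equation}\label{eq:pattern}
 \Pr[\,n_y\ge\nu_y\text{ for all }y\,]\le(2\beta/m)^K .
\end{equation}
A Poisson variable $n$ of mean $x$ satisfies $\Pr[n\ge j]\le\E\binom nj=x^j/j!$. So the
probability in~\eqref{eq:pattern} is at most
\[
 \Big(\frac\lambda2\Big)^K\,\E\prod_y\frac{\bra{e_y}\sigma_y\ket{e_y}^{\nu_y}}{\nu_y!}.
\]
Reveal the basis vectors of the block one at a time. Each basis has only $m^2\le D/2$
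vectors in this block. Given the earlier vectors, the next vector $e$ is therefore
uniform on the unit sphere of a subspace of dimension at least $D/2$. Let $y$ and $y'$
be its two arrows, and put $j=\nu_y+\nu_{y'}$. By~\eqref{eq:haar}, the conditional mean
of their two factors is
\[
 \frac{\tr\big[(\sigma_y^{\otimes\nu_y}\otimes\sigma_{y'}^{\otimes\nu_{y'}})\,
 \E\kb ee^{\otimes j}\big]}{\nu_y!\,\nu_{y'}!}
 \le\binom{j}{\nu_y}\Big(\frac2D\Big)^j\le\Big(\frac4D\Big)^j .
\]
Multiplying these bounds gives $(2\lambda/D)^K=(2\beta/m)^K$, as claimed.

\paragraph{Part (a).}
Call a multiset of arrows \emph{closed} if the target of each of its arrows is the start
of one of its arrows. The arrows of the survivors form a closed multiset, because no
laboratory is removed in the last round.

We count the closed multisets with $k_s$ arrows in layer $s$, where $K=\sum_sk_s$. First
choose the multiset of starting vertices in every layer. In layer $s$ there are
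$\binom{m+k_s-1}{k_s}$ choices. Each arrow of layer $s$ then has at most
$\kappa_s=\min\{2m,\,k_{s-1}+k_{s+1}\}$ possible pointers. Moreover,
\[
 \binom{m+k_s-1}{k_s}\kappa_s^{k_s}\le
 \begin{cases}
 (2m)^{k_s}\kappa_s^{k_s}/k_s!\le(2m)^{k_s}e^{\kappa_s}&\text{if }k_s\le m,\\[2pt]
 4^{k_s}(2m)^{k_s}&\text{if }k_s>m .
 \end{cases}
\]
Both bounds are at most $(8m)^{k_s}e^{k_{s-1}+k_{s+1}}$. So there are at most
$(8e^2m)^K$ such multisets. By~\eqref{eq:pattern} and $16e^2<128$,
\[
 \Pr[K_s=k_s\text{ for all }s]\le(16e^2\beta)^K\le x^K,\qquad x:=128\beta\le\tfrac12 .
\]
Consequently
\[
 \E[(K_1\cdots K_t)^2]\le\Big(\sum_{j\ge1}j^2x^j\Big)^t
 \le\Big(x\sum_{j\ge1}j^22^{1-j}\Big)^t=(12x)^t=(1536\beta)^t .
\]

\paragraph{Part (b).}
Suppose that a laboratory is removed in round $j\ge2$. Its target is the label of a
laboratory in $L_{j-2}$, but of none in $L_{j-1}$. So it is the label of a laboratory
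removed in round $j-1$. A removal in round $R$ thus yields $R$ distinct laboratories of
one block whose arrows form a walk, each arrow starting at the target of the previous
one. Over all blocks there are $tBm(2m)^R$ walks with $R$ arrows.
By~\eqref{eq:pattern}, each is realized by distinct laboratories with probability at
most $(2\beta/m)^R$. A union bound gives $tBm(4\beta)^R$. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}\label{sec:aux-phase}

Let $\Gamma$ denote transposition of the qudits in $S$. The transposed elements of $M$
form a POVM, and $\tr(AB)=\tr(A^\Gamma B^\Gamma)$ for all operators $A$ and $B$. The
operator $G$ is diagonal and acts only on $S$. Hence
\begin{equation}\label{eq:commutator}
 d_M\big(\omega,e^{\ii\eta G}\omega e^{-\ii\eta G}\big)
 \le\tfrac12\norm{\omega^\Gamma-e^{-\ii\eta G}\omega^\Gamma e^{\ii\eta G}}_1
 \le\tfrac{|\eta|}2\,\norm{[G,\omega^\Gamma]}_1 .
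\end{equation}
Let $\pi(U)$ act as $\overline U$ on the qudits in $S$ and as $U$ on the others. Let
$\Psi$ be the product of the vectors $\overline{v_i}$ for $i\in S$ and $v_i$ for
$i\notin S$. Then $\omega^\Gamma=\E_U\,\pi(U)\kb\Psi\Psi\pi(U)^\dagger$. Both $G$ and
$\omega^\Gamma$ commute with every $\pi(U)$.

The representation $\pi$ has the complexified generators
\[
 E_{xy}=\sum_{i\notin S}\kb xy_i-\sum_{i\in S}\kb yx_i\qquad(x,y\in[r]).
\]
Its Casimir operators $C_1=\sum_xE_{xx}$ and $C_2=\sum_{x,y}E_{xy}E_{yx}$ are Hermitian
and commute with every $\pi(U)$. They are polynomials in the generators, so they also
commute with $\omega^\Gamma$. All of this holds as well for
\[
 Q=\frac{C_2-C_1^2}{2(r-1)}-\frac{C_1}2 .
\]
It follows that
\begin{equation}\label{eq:proxy}
 \norm{[G,\omega^\Gamma]}_1=\norm{[G-Q,\omega^\Gamma]}_1
 \le\norm{[G-Q,\kb\Psi\Psi]}_1\le2\norm{(G-Q)\Psi}.
\end{equation}

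It remains to compute $Q\Psi$. Put $G'=\sum_{i\notin S}(\Pi_H)_i$, so that $C_1=G'-G$.
No tensor factor of $\Psi$ has a component along $\ket2,\dots,\ket r$. Therefore
$E_{xy}\Psi=0$ for $x,y\ge2$, and $E_{11}^2\Psi=C_1^2\Psi$. For $y\ge2$ we have
$E_{y1}\Psi=\sum_{i\notin S}\kb y1_i\Psi$ and $E_{1y}\Psi=-\sum_{i\in S}\kb y1_i\Psi$.
Applying the second generator gives
\[
 E_{1y}E_{y1}\Psi=G'\Psi-\chi_y,\qquad E_{y1}E_{1y}\Psi=G\Psi-\chi_y,\qquad
 \chi_y:=\sum_{i\in S,\ j\notin S}\kb y1_i\,\kb y1_j\,\Psi .
\]
Sum over $y$ and use $G+G'=2G+C_1$. This yields
\[
 (C_2-C_1^2)\Psi=(r-1)(2G+C_1)\Psi-2\sum_{y=2}^r\chi_y,
 \qquad\text{that is,}\qquad
 (G-Q)\Psi=\frac1{r-1}\sum_{y=2}^r\chi_y .
\]
The last sum consists of $(r-1)|S|(N-|S|)$ vectors of norm at most one, indexed by
$(y,i,j)$. They are mutually orthogonal: in each of them, exactly the qudits $i$ and $j$
lie in $\operatorname{span}\{\ket2,\dots,\ket r\}$, and both are in the state $\ket y$.
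Hence $\norm{(G-Q)\Psi}\le N/(2\sqrt{r-1})$. Together with~\eqref{eq:commutator}
and~\eqref{eq:proxy}, this proves the lemma. \qed

\end{document}
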